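# Sensor Requirements and Threshold Update Rates for Semiglobal Consensus Tracking of Nonlinear Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies semiglobal event-triggered consensus tracking for strict-feedback followers of order $n$ on a directed graph rooted at the leader. The leader's signal is bounded and Lipschitz. Perturbations enter every equation and are bounded together with their first $s\ge0$ derivatives. Each follower measures its output and possibly some other states, without noise. We prove that arbitrary accuracy is attainable for all sufficiently smooth nonlinearities if and only if no $s+2$ consecutive states are unmeasured. The controller needs only bounds on the uncertainties and on the initial states. It works with fixed, relative and switched thresholds, and has an explicit minimum inter-event time. For the remaining sensor sets we give a sufficient growth condition, none of whose exponents can be increased. Finally, for output feedback with $s=0$, $n\ge2$ and this growth condition, we determine the order of the optimal worst-case update rate at accuracy $\varepsilon$. It is $\varepsilon^{-n}$ for a given fixed threshold, $\varepsilon^{-1}\log(1/\varepsilon)$ for a given relative or switched threshold, and $\varepsilon^{-1}$ when the threshold may be scaled with $\varepsilon$.

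## I. Introduction

In consensus tracking, a network of followers must reproduce a signal that only some of them can see. Two costs of a tracking design for a multiagent system (MAS) are the number of sensors on each follower and the frequency of actuator updates. Observers reduce the first, and event-triggered control reduces the second. We ask how far each can be reduced.

Xing et al. [2] developed fixed, relative and switched threshold strategies for uncertain nonlinear systems. Wang, Gao, Rikos, Pang and Ji [1] combined them with neural observers for strict-feedback MASs with bounded perturbations. Their Theorem 1 asserts bounded errors and adjustable accuracy for initial conditions in a given sublevel set. As written, their controller contains the true states and the error of the perturbation observer, and their proof presupposes a bounded approximation error. The update counts of the three strategies are compared by simulation. The general shortage of guarantees on event rates is noted in [3].

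Several neighboring cases are understood. When the whole strict-feedback chain is measured, global designs are available [4], also with unmeasured stable appended dynamics [5], [6]. High-gain observers give semiglobal output feedback when the required state information can be recovered from output derivatives [7]. The recent design [8] treats plants in normal form and references with $n$ bounded derivatives. Global output-feedback tracking is possible under growth bounds on the unmeasured states [9]. Event-triggered funnel control with a minimum inter-event time is established in [10] for first-order plants. On the negative side, Mazenc, Praly and Dayawansa [11] showed that finite escape of unmeasured states can obstruct *global* output-feedback stabilization. To our knowledge, the states that must be measured under unmatched perturbations of limited smoothness have not been characterized.

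Our contributions, all in the semiglobal setting, are the following.

- We design one controller for all three strategies and any sensor set containing the output. Under a growth condition that restricts only states lying at least $s+2$ positions past the last sensor, it reaches a prescribed accuracy in a prescribed time (Theorem 1).
- We show that no exponent in this condition can be increased. Moreover, if $s+2$ consecutive states are unmeasured, an arbitrarily weak cubic term limits the accuracy of every causal controller (Theorem 2). Hence $\lceil n/(s+2)\rceil$ suitably placed state sensors per follower are necessary and sufficient for unrestricted nonlinearities (Corollary 1).
- For output feedback with $s=0$, $n\ge2$ and the growth condition, we prove upper and lower bounds of the same order on the worst-case update rate of each strategy (Theorem 3).

The design uses known tools: high-gain scaling [7], [9], the gain margin of linear-quadratic regulators [12], and a saturated version of the distributed estimator in [13]. Theorem 2 builds on the finite-escape idea of [11]. Here a small perturbation hides the escape completely, so the obstruction persists even when the initial state is known.

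Section II states the model and the problem. Section III presents the controller and proves the results. Section IV gives examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. System Model

As in [1], follower $i\in\{1,\dots,N\}$ obeys

$$\dot x_{i,k}=x_{i,k+1}+f_{i,k}(\bar x_{i,k})+\xi_{i,k}(t),\quad k=1,\dots,n,\qquad y_i=x_{i,1},\tag{1}$$

where $x_{i,n+1}=u_i$ and $\bar x_{i,k}=(x_{i,1},\dots,x_{i,k})$. We write $|\cdot|$ for the maximum norm, and drop $i$ when discussing one follower.

The state $x_k$ is measured when $k\in S$, where $1\in S\subseteq\{1,\dots,n\}$. An integer $s\ge0$ describes the smoothness of the perturbations. Define

$$m(k)=\max\{m\in S:m\le k\},\quad r(k)=\min\{k,m(k)+s\},\quad p_{k,j}=\frac{k-r(k)}{j-r(k)-1},\tag{2}$$

the last for $r(k)+2\le j\le k$. Note that $1<p_{k,j}<n$.

List the set $S^+=\{k:r(k)=k\}$ as $1=r_1<\dots<r_J$, and put $r_{J+1}=n+1$. *Block* $\ell$ consists of the $d_\ell=r_{\ell+1}-r_\ell$ indices $r_\ell\le k<r_{\ell+1}$. On this block $r(k)=r_\ell$.

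### B. Observer Design

Let $\nabla_\sigma^q v(t)=\sum_{l=0}^q(-1)^l\binom ql v(t-l\sigma)$. If $q\ge1$ and $v^{(q-1)}$ is locally absolutely continuous, repeated integration gives

$$\sigma^{-q}\nabla_\sigma^q v(t)=\int_0^{q\sigma}v^{(q)}(t-t')\,\beta(t')\,dt'.\tag{3}$$

Here $\beta$ is the $q$-fold convolution of the uniform density on $[0,\sigma]$. It is a probability density bounded by $1/\sigma$.

Put $\zeta_k=x_{m(k)}^{(k-m(k))}$ for $k\in S^+$, and $\zeta_k=x_k$ otherwise. For a sampling period $\tau$, an index $k\in S^+$ and $q=k-m(k)$, define

$$\hat\zeta_k(t)=\tau^{-q}\nabla_\tau^q x_{m(k)}(a\tau),\qquad t\in[a\tau,(a+1)\tau),\quad a=s,s+1,\dots\tag{4}$$

Also put $\hat\zeta_{n+1}=\zeta_{n+1}=u$. By (3), the estimate (4) is an average of values of $\zeta_k$ on $[(a-s)\tau,a\tau]$. Thus

$$|\hat\zeta_k(t)-\zeta_k(t)|\le(s+1)\tau\operatorname*{ess\,sup}_{[0,t]}|\dot\zeta_k|.\tag{5}$$

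Each block will also have a linear observer. For $1\le d\le n$, let $(A_d,B_d,C_d)$ be the chain of $d$ integrators, with the first state as output. Choose $Q_d$ so that $A_d-Q_dC_d$ is Hurwitz. Let $P_d>0$ solve

$$A_d^TP_d+P_dA_d-P_dB_dB_d^TP_d+I=0,$$

and put $K_d=B_d^TP_d$. Fix $k_0\ge1$ with $|Q_d|\le k_0$ and $|K_dv|\le k_0|v|$ for all $d$ and $v$, and let $c_1=7k_0^2$. We omit the subscript $d$ when the dimension is clear.

### C. Directed Graph

Let $a_{ij}>0$ if follower $i$ receives information from follower $j$, and $b_i>0$ if it receives the leader's signal $y_r$. All other weights are zero. Let $\mathcal L$ be the Laplacian and $\mathcal B=\operatorname{diag}(b_i)$. When every follower is reachable from the leader, $\mathcal L+\mathcal B$ is a nonsingular M-matrix, so $\theta=(\mathcal L+\mathcal B)^{-1}\mathbf 1$ has positive entries.

Each follower continuously shares one scalar $\eta_i$, generated by

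$$\dot\eta_i=-M\operatorname{sat}(z_i/\mu),\quad z_i=\sum_ja_{ij}(\eta_i-\eta_j)+b_i(\eta_i-y_r),\quad \eta_i(0)=y_i(0).\tag{6}$$

Here $\operatorname{sat}$ is the projection onto $[-1,1]$, and $M,\mu$ are chosen in Lemma 2.

### D. Problem Formulation

The constants $R,D,L>0$ and the functions $\phi,\Gamma_0$ below are known to the designer.

**Assumption 1.** $|x_i(0)|\le R$, and $\xi_{i,k}\in W^{s,\infty}(0,\infty)$ with $\|\xi_{i,k}^{(q)}\|_\infty\le D$ for $0\le q\le s$.

**Assumption 2.** Every follower is reachable from the leader, $|y_r|\le R$, and $y_r$ is $L$-Lipschitz.

**Assumption 3.** Each $f_{i,k}$ is of class $C^{\max\{1,s\}}$. Its partial derivatives of orders $0,\dots,s$ are bounded by $\phi(|\bar x_{i,k}|)$, where $\phi$ is nondecreasing.

**Assumption 4.** For all $\rho,\delta>0$ and all $i,k$,

$$|f_{i,k}(\bar x_k)|\le\Gamma_0(\rho,\delta)+\delta\sum_{j=r(k)+2}^k|x_j|^{p_{k,j}}\tag{7}$$

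whenever $|x_l|\le\rho$ for all $l\le\min\{k,r(k)+1\}$.

Assumption 3 does not restrict growth, since every such function admits some $\phi$. Assumption 4 allows arbitrary growth in $x_1,\dots,x_{r(k)+1}$. It follows from Assumption 3 when all states are measured. It holds for every $S$ when the $f_{i,k}$ are bounded or globally Lipschitz. The assumptions stated in [1] on the perturbations and the leader correspond to $s=0$.

**Lemma 1.** Let Assumptions 1, 3 and 4 hold. There are a nondecreasing function $\psi$ and a function $\Gamma\ge1$, determined by the known data, with the following properties. Along every solution with locally bounded input, $\zeta_1,\dots,\zeta_n$ are locally absolutely continuous, $|\bar\zeta_k|\le\psi(|\bar x_k|)$, and $|\bar x_k|\le\psi(|\bar\zeta_k|)$. Moreover, $g_k:=\dot\zeta_k-\zeta_{k+1}$ satisfies

$$|g_k|\le\Gamma(\rho,\delta)+\delta\sum_{j=r(k)+2}^k|\zeta_j|^{p_{k,j}}\tag{8}$$

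at almost every time at which $|\zeta_l|\le\rho$ for all $l\le\min\{k,r(k)+1\}$.

*Proof.* For $m\in S$ and $0\le q\le\min\{s,n-m\}$, we claim that

$$x_m^{(q+1)}=x_{m+q+1}+\Psi_{m,q},$$

where $\Psi_{m,q}$ is a polynomial in $\bar x_{m+q}$ and in the derivatives of order at most $q$ of $f_l$ and $\xi_l$, $l\le m+q$. For $q=0$ this is (1). If $q<\min\{s,n-m\}$, the right side is locally absolutely continuous, and differentiating it with (1) gives the next case.

Thus $\Psi_{m,q}$ is bounded in terms of $|\bar x_{m+q}|$. In particular, $\zeta_k-x_k$ is bounded in terms of $|\bar x_{k-1}|$, and induction on $k$ gives $\psi$.

Let $k\in S^+$. If $k+1\in S^+\setminus S$, then $g_k=0$. Otherwise $g_k=\Psi_{m(k),k-m(k)}$. In both cases $g_k$ is bounded in terms of $|\bar\zeta_k|$, which is (8).

If $k\notin S^+$, then $\zeta_j=x_j$ for $r(k)<j\le k+1$, and $g_k=f_k+\xi_k$. Now (8) follows from (7) with $\psi(\rho)$ in place of $\rho$. ∎

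**Lemma 2.** Let Assumptions 1 and 2 hold. For $\varepsilon,T>0$, choose $M=L+2R/T$ and $0<\mu\le\varepsilon/(2\max_i\theta_i)$. Then

$$|\eta_i(t)-y_r(t)|\le\varepsilon/2+2R\max\{0,1-t/T\},\qquad t\ge0.\tag{9}$$

*Proof.* Put $v_i=\eta_i-y_r-\mu\theta_i$ and $\bar v=\max_iv_i$, so that $\bar v(0)\le2R$. If $v_i=\bar v>0$, then

$$z_i=\sum_ja_{ij}(v_i-v_j)+b_iv_i+\mu\ge\mu.$$

Hence the Lipschitz function $\bar v$ has derivative at most $-M+L=-2R/T$ almost everywhere on $\{\bar v>0\}$. This gives the upper bound. The lower bound is symmetric. ∎

**Lemma 3.** There is $c_0\ge1$, depending only on the matrices of Section II-B, with the following property. Let $h>0$, and suppose that on $[t_0,t']$

$$\begin{aligned}h\dot X&=AX+BU+\omega,\qquad U=-\gamma(t)K\hat X+V,\quad\gamma(t)\ge\tfrac12,\\ h\dot{\hat X}&=A\hat X+B(U+\vartheta_2)+Q(CX+\vartheta_1-C\hat X),\quad\hat X(t_0)=0.\end{aligned}\tag{10}$$

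If $|X(t_0)|,|\omega|,|V|,|\vartheta_1|,|\vartheta_2|\le E$, then $|X|,|\hat X|\le c_0E$ on $[t_0,t']$.

*Proof.* Rescale time so that $h=1$. The error $\tilde X=X-\hat X$ obeys

$$\dot{\tilde X}=(A-QC)\tilde X+\omega-B\vartheta_2-Q\vartheta_1,$$

so it is bounded by a constant times $E$. The Riccati equation gives

$$\frac{d}{dt}\hat X^TP\hat X=-\hat X^T\hat X+(1-2\gamma)(K\hat X)^2+2\hat X^TP\big[B(V+\vartheta_2)+Q(C\tilde X+\vartheta_1)\big].$$

The middle term is nonpositive, and the bracket is bounded by a constant times $E$. The bounds on $\hat X$ and $X$ follow. ∎

A *causal controller* is any rule that determines locally bounded inputs on each interval $[0,t)$ from the measured states on $[0,t)$. In the negative results it may be centralized, and it may know the nonlinearities, the initial states and the whole signal $y_r$.

**Problem 1.** Given $\varepsilon\in(0,1]$ and $T>0$, find a causal controller with the following property for all initial states, perturbations and leaders allowed by Assumptions 1 and 2. The closed loop has a solution, every maximal solution is global and bounded, and $|y_i(t)-y_r(t)|\le\varepsilon$ for all $i$ and all $t\ge T$.

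## III. Event-Triggered Controller Design

Fix any threshold parameters $\pi,\pi^*,G>0$ and $\Delta\in(0,1)$. Let $\underline\pi$ and $\bar\pi$ be the smaller and the larger of $\pi,\pi^*$. Choose $M,\mu$ as in Lemma 2, and put

$$R_1=\psi(R+1),\qquad\Lambda_1=\max\Big\{3R+1,\ M,\ R_1+1,\ \frac{1+\bar\pi}{1-\Delta}\Big\}.$$

The input is zero on $[0,t_0]$, where $t_0=s\tau$, while the first samples are collected. The design then proceeds block by block, starting from $\alpha_1=\eta_i$.

*Step $\ell$, for $1\le\ell\le J$.* Define, in this order,

$$\begin{aligned}E_\ell&=\Lambda_\ell+\Gamma(\Lambda_\ell+1,1),& H_\ell&=2c_0E_\ell,\\ h_\ell&=\min\Big\{\frac{\varepsilon}{2H_\ell},\ \frac1{\Gamma(H_\ell,H_\ell^{-n}/n)}\Big\},&\Lambda_{\ell+1}&=c_1H_\ell h_\ell^{-d_\ell}.\end{aligned}\tag{11}$$

Then $h_\ell\le1$ and $2\le\Lambda_\ell+1\le E_\ell\le H_\ell/2\le\Lambda_{\ell+1}$. For $t\ge t_0$, the observer of dimension $d_\ell$ and the virtual control are

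$$h_\ell\dot{\hat X}_\ell=A\hat X_\ell+Bh_\ell^{d_\ell-1}\hat\zeta_{r_{\ell+1}}+Q\Big(\frac{\hat\zeta_{r_\ell}-\alpha_\ell}{h_\ell}-C\hat X_\ell\Big),\quad\hat X_\ell(t_0)=0,\tag{12}$$

$$\alpha_{\ell+1}=-h_\ell^{1-d_\ell}K\hat X_\ell+\hat\zeta_{r_{\ell+1}}(t_0).\tag{13}$$

In particular $\alpha_{J+1}(t_0)=0$.

*Step $J+1$.* The constants (11) do not depend on $\tau$. Choose

$$\tau=\frac1{s+1}\min\Big\{\frac1{R+1+\phi(R+1)+D},\ \min_\ell\frac{h_\ell}{2c_1H_\ell}\Big\}.\tag{14}$$

Let $w$ be continuous and affine on each sampling interval, with $w(t_0)=0$ and $w((a+1)\tau)=\alpha_{J+1}(a\tau)$ for $a\ge s$. Starting at $t_0$, apply

$$u(t)=w(t_\nu)\ \text{ on }[t_\nu,t_{\nu+1}),\qquad t_{\nu+1}=\inf\{t>t_\nu:|w(t)-w(t_\nu)|\ge\Theta(w(t_\nu))\}.\tag{15}$$

The threshold $\Theta$ takes one of three forms. Each contains a scale $\kappa\in[1,\kappa^*]$, where $\kappa^*=h_J^{1-d_J}$. The choice $\kappa=1$ gives the triggering rules of [1].

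### A. Fixed-threshold strategy

Here $\Theta(u)=\kappa\pi$, so all updates have the same size.

### B. Relative-threshold strategy

Here $\Theta(u)=\Delta|u|+\kappa\pi^*$. Following [2], we will treat the first term as an uncertain input gain.

### C. Switched-threshold strategy

Here $\Theta(u)=\kappa\pi$ for $|u|<G$, and $\Theta(u)=\Delta|u|+\kappa\pi^*$ for $|u|\ge G$.

All three strategies satisfy

$$\kappa\underline\pi\le\Theta(u)\le\Delta|u|+\kappa\bar\pi,\tag{16}$$

which allows a common stability proof.

**Theorem 1.** Let Assumptions 1–4 hold, and let $\varepsilon\in(0,1]$ and $T>0$. For each strategy and each $\kappa\in[1,\kappa^*]$, the controller (4), (6), (11)–(15) solves Problem 1. The closed-loop solution is unique, all its signals are bounded, and

$$|y_i(t)-y_r(t)|\le\varepsilon+2R\max\{0,1-t/T\}\quad(t\ge0),\qquad t_{\nu+1}-t_\nu\ge\frac{\kappa\underline\pi}{\Lambda_{J+1}}.\tag{17}$$

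Only the parameter $\mu$ depends on the graph or on $N$.

*Proof.* On each sampling interval, $w$ and the estimates (4) are determined at the left endpoint. By (16), $u$ has finitely many jumps in that interval. The observers are linear. Hence there is a unique maximal solution, and it is global if $x$ stays bounded.

*Scaling.* For block $\ell$, write $r,d,h$ for $r_\ell,d_\ell,h_\ell$, and define

$$X_{\ell,1}=\frac{\zeta_r-\alpha_\ell}h,\qquad X_{\ell,q}=h^{q-2}\zeta_{r+q-1}\quad(2\le q\le d),\qquad U_\ell=h^{d-1}\zeta_{r+d}.\tag{18}$$

Put $W_\ell=-K\hat X_\ell$. The two differential equations in (10) hold with

$$\omega_1=g_r-\dot\alpha_\ell,\qquad\omega_q=h^{q-1}g_{r+q-1}\quad(q\ge2),$$

$$\vartheta_1=(\hat\zeta_r-\zeta_r)/h,\qquad\vartheta_2=h^{d-1}(\hat\zeta_{r+d}-\zeta_{r+d}).$$

The coordinate $\zeta_{r+1}$ is not rescaled, which is why arbitrary growth in it is allowed.

*Start-up.* By (14), $|x|\le R+1$ on $[0,t_0]$. On this interval $|\bar\zeta_n|\le R_1$, and (8) gives $|\dot\zeta_{r_\ell}|\le E_\ell$. Therefore $|\hat\zeta_{r_\ell}(t_0)|\le R_1$, and (5) gives $|\hat\zeta_{r_\ell}(t_0)-\zeta_{r_\ell}(t_0)|\le h_\ell$. Also,

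$$|y_i-\eta_i|\le s\tau(E_1+M)\le h_1\quad\text{on }[0,t_0].$$

Since $\alpha_\ell(t_0)=\hat\zeta_{r_\ell}(t_0)$ for $\ell\ge2$, we get $|X_\ell(t_0)|\le\max\{1,R_1\}\le E_\ell$ for every $\ell$.

Now suppose that

$$|X_\ell|,\ |\hat X_\ell|\le H_\ell\quad\text{on }[t_0,t']\text{ for all }\ell.\tag{19}$$

We verify the remaining hypotheses of Lemma 3 on this interval.

*(i) States.* By (11) and (18),

$$|\zeta_{r_\ell}-\alpha_\ell|\le h_\ell H_\ell\le\varepsilon/2.\tag{20}$$

By (9) and (13), $|\alpha_\ell|\le\Lambda_\ell$ for $1\le\ell\le J+1$. Hence $|\zeta_{r_\ell}|\le\Lambda_\ell+1$. The other coordinates of block $\ell$ are bounded by $H_\ell h_\ell^{2-d_\ell}\le\Lambda_{\ell+1}$. It follows that $|\zeta_k|\le\Lambda_\ell+1$ for all $k\le r_\ell$, and so $|g_{r_\ell}|\le\Gamma(\Lambda_\ell+1,1)$.

*(ii) Block inputs.* For $\ell<J$, (13) and (20) give

$$|U_\ell-W_\ell|=h_\ell^{d_\ell-1}\big|\zeta_{r_{\ell+1}}-\alpha_{\ell+1}+\hat\zeta_{r_{\ell+1}}(t_0)\big|\le1+R_1\le E_\ell.$$

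This is the input relation in (10) with $\gamma=1$. For $\ell=J$, the input $u$ is a convex combination of past values of $\alpha_{J+1}$, so $|U_J|\le k_0H_J$. In all cases $|U_\ell|\le2k_0H_\ell$.

*(iii) Estimates and virtual controls.* The coordinate $\zeta_{r_\ell+1}$ equals $X_{\ell,2}$ if $d_\ell\ge2$, and $U_\ell$ if $d_\ell=1$. With (i), (ii) and the start-up bound, this gives $|\dot\zeta_{r_\ell}|\le3k_0H_\ell$ on $[0,t']$. By (5) and (14), $|\hat\zeta_{r_\ell}-\zeta_{r_\ell}|\le h_\ell$. Thus $|\vartheta_1|,|\vartheta_2|\le1$ in every block. The observer equation then gives

$$h_\ell|\dot{\hat X}_\ell|\le H_\ell+(2k_0H_\ell+1)+k_0(2H_\ell+1)\le7k_0H_\ell.$$

Consequently $|\dot\alpha_{\ell+1}|\le\Lambda_{\ell+1}$. Also $|\dot\alpha_1|\le M\le\Lambda_1$.

*(iv) Nonlinearities.* By (i) and (iii), $|\omega_1|\le E_\ell$. Let $r<k<r+d$. We have $|\zeta_l|\le H_\ell$ for $l\le r+1$. For $r+2\le j\le k$, the definition of $p_{k,j}$ gives

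$$h^{k-r}|\zeta_j|^{p_{k,j}}=|X_{\ell,j-r+1}|^{p_{k,j}}\le H_\ell^n.$$

Apply (8) with $\rho=H_\ell$ and $\delta=H_\ell^{-n}/n$ to obtain

$$|\omega_{k-r+1}|\le h\,\Gamma(H_\ell,H_\ell^{-n}/n)+1\le2\le E_\ell.$$

*(v) Triggering.* By (iii) and (14),

$$h_J^{d_J-1}|w-\alpha_{J+1}|\le2\tau\Lambda_{J+1}h_J^{d_J-1}\le1.$$

Together with (15), (16) and $\kappa\le\kappa^*$, this yields

$$W_J-U_J=\varrho(t)\,(\Delta|U_J|+\bar\pi+1),\qquad|\varrho(t)|\le1.$$

Therefore $U_J=\gamma W_J+V$, where

$$\gamma=\frac1{1+\varrho\Delta\operatorname{sgn}U_J}\ge\frac12,\qquad|V|\le\frac{1+\bar\pi}{1-\Delta}\le E_J.$$

*Conclusion.* Lemma 3 improves the bounds in (19) to $c_0E_\ell=H_\ell/2$. By continuity, (19) holds on the whole interval of existence. By (i) and Lemma 1, $x$ is bounded, so the solution is global. The tracking bound follows from (9), (20) and the start-up estimate. Finally, $w$ is $\Lambda_{J+1}$-Lipschitz and moves by at least $\kappa\underline\pi$ between events. This gives the second bound in (17). ∎

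We next show that Assumption 4 cannot be dropped.

**Theorem 2.** Fix any $R,D,L>0$ and indices with $r(k)+2\le j\le k$. Suppose that one follower has $f_k=\lambda F(x_j)$ with $\lambda>0$, and that its other nonlinearities vanish.

(a) Let $F(v)=v(1+v^2)^{(p-1)/2}$ with $p>p_{k,j}$. For all sufficiently large $\lambda$, Problem 1 has no solution for any $\varepsilon$ and $T$.

(b) Let $j=k=r(k)+2$ and $F(v)=v^3$. For every $\lambda>0$ there is $\varepsilon_0>0$ such that Problem 1 has no solution for any $\varepsilon<\varepsilon_0$ and any $T$.

Both statements hold even if the initial state is known to be zero.

*Proof.* Suppose that a controller solves the problem. Let $(x,u)$ be this follower's part of a global solution with zero initial states and zero perturbations. We construct a second solution that has the same measurements and escapes in finite time.

*Hiding an escape.* Write $m=m(k)$ and $r=r(k)=m+s$. Let $\xi^*\ge0$ be an admissible perturbation that vanishes before a time $t'$. Let $e_{m+1},\dots,e_k$ vanish up to $t'$ and solve

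$$\dot e_l=e_{l+1}\quad(m<l<k),\qquad\dot e_k=\xi^*+\lambda[F(x_j+e_j)-F(x_j)].\tag{21}$$

Put $e_l=0$ for all other $l$. The bracket equals $e_j$ times a nonnegative continuous function. Hence every $e_l$ is nonnegative and nondecreasing.

Direct substitution shows that $x+e$ solves (1) with the same input $u$ and with

$$\xi_m=-e_{m+1},\qquad\xi_k=\xi^*.$$

None of the indices $m+1,\dots,k$ is measured. By causality, $x+e$ is also a closed-loop solution, with the other followers unchanged.

Suppose that $e$ escapes at a time $t_*\le t'+1$, and put

$$\mathcal I=\int_{t'}^{t_*}(t_*-t)^{j-r-2}e_j(t)\,dt.$$

For $m<l\le r+1$, the function $e_l$ is a $(j-l)$-fold integral of $e_j$, and $j-l-1\ge j-r-2\ge0$. Hence $0\le e_l\le\mathcal I$ on $[0,t_*)$.

The derivatives of $\xi_m$ of orders $0,\dots,s$ are $-e_{m+1},\dots,-e_{r+1}$. If $\mathcal I<\infty$, they have limits at $t_*$. Extend $\xi_m$ past $t_*$ by its Taylor polynomial of degree $s$, multiplied by a fixed smooth cutoff in $t-t_*$. The extension and its first $s$ derivatives are bounded by $c_s\mathcal I$, where $c_s$ depends only on $s$.

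To reach a contradiction, it therefore suffices to arrange that $t_*\le t'+1$ and $c_s\mathcal I\le D$.

*Part (a).* Take $y_r=0$, $t'=0$, $\xi^*=D$ and $q=k-j+1$. Since $F'(v)\ge|v|^{p-1}$, we have

$$e_j^{(q)}\ge D+\lambda\,2^{1-p}p^{-1}e_j^p.$$

All lower derivatives of $e_j$ are nonnegative. Thus $e_j(t)\ge Dt^q/q!$ and

$$e_j(t+v)\ge e_j(t)+\lambda\,2^{1-p}p^{-1}e_j(t)^p\,v^q/q!$$

while the solution exists. From any time $t>0$, the solution therefore escapes, or $e_j$ doubles, within a constant times $(\lambda e_j(t)^{p-1})^{-1/q}$. Summing over successive doublings shows that $t_*$ is finite and

$$t_*-t\le c\,\big(\lambda e_j(t)^{p-1}\big)^{-1/q},\qquad0<t<t_*,\tag{22}$$

where $c$ depends only on $p$ and $q$.

If $t_*>1/2$, apply (22) at $t=1/2$. This shows that $t_*\le1$ for large $\lambda$. Rearranging (22) gives

$$e_j(t)\le c^{q/(p-1)}\lambda^{-1/(p-1)}(t_*-t)^{-q/(p-1)}.$$

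The condition $p>p_{k,j}$ is equivalent to $q/(p-1)<j-r-1$. Hence $\mathcal I=O(\lambda^{-1/(p-1)})$, uniformly over controllers. This proves (a).

*Part (b).* For $\varepsilon\le R/2$, the leader

$$y_r(t)=2\varepsilon\cos\big(Lt/(2\varepsilon)\big)\tag{23}$$

is admissible. Its half-period $\sigma$ is a constant multiple of $\varepsilon$. Tracking implies $(-1)^ay(a\sigma)\ge\varepsilon$ for all integers $a$ with $a\sigma\ge T$. Therefore

$$(-1)^a\sigma^{-q}\nabla_\sigma^qy(a\sigma)\ge2^q\varepsilon\sigma^{-q}\qquad\text{whenever }(a-q)\sigma\ge T.\tag{24}$$

Let $t'\ge T$ be a multiple of $\sigma$, and let $\varepsilon$ be so small that $k\sigma\le1$. In the unperturbed solution, $x_k=y^{(q)}$ with $q=k-1\ge2$. By (3), (24) and Jensen's inequality,

$$\int_{t'+\sigma}^{t'+k\sigma}x_k^2\,dt\ge\sigma\,(2^q\varepsilon\sigma^{-q})^2\ge\varepsilon^2\sigma^{-3}=c'/\varepsilon,$$

where $c'>0$ depends only on $L$.

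Choose $\xi^*(t)=c(t-t')^s$ on $[t',t'+1]$, and cut it off smoothly afterwards. This is admissible for a constant $c>0$ depending only on $s$ and $D$. Completing squares gives $3x_k^2+3x_ke_k+e_k^2\ge\max\{3x_k^2,e_k^2\}/4$, so

$$\dot e_k\ge\xi^*+\tfrac\lambda4\,e_k\max\{3x_k^2,\ e_k^2\}.$$

If $e$ has not escaped by $t'+k\sigma$, then

$$e_k(t'+k\sigma)\ge\frac{c\,\sigma^{s+1}}{s+1}\exp\Big(\frac{3\lambda c'}{4\varepsilon}\Big)>\varepsilon^{-1/2}$$

for small $\varepsilon$. If it has escaped, then $e_k$ was unbounded. In either case $e_k$ reaches $\varepsilon^{-1/2}$ by time $t'+k\sigma$. From that moment we use $\dot e_k\ge\lambda e_k^3/4$, and obtain

$$t_*-t'\le k\sigma+2\varepsilon/\lambda,\qquad\mathcal I=\int_{t'}^{t_*}e_k\,dt\le k\sigma\varepsilon^{-1/2}+4\varepsilon^{1/2}/\lambda.$$

Both bounds tend to zero with $\varepsilon$, independently of $T$ and of the controller. This proves (b). ∎

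If any one exponent $p_{k,j}$ in (7) is increased, a plant from part (a) satisfies the weakened condition. So no exponent can be increased. The two theorems also settle which sensors are needed.

**Corollary 1.** Fix $R,D,L>0$, $s\ge0$, a graph as in Assumption 2, and $S\ni1$. Problem 1 is solvable for all $C^{\max\{1,s\}}$ nonlinearities, all $\varepsilon\in(0,1]$ and all $T>0$ if and only if no $s+2$ consecutive indices of $\{1,\dots,n\}$ lie outside $S$. The smallest such set has $\lceil n/(s+2)\rceil$ elements. In particular, the output alone suffices exactly when $n\le s+2$.

*Proof.* If there is no such gap, then $k\le r(k)+1$ for every $k$. Thus (7) holds with $\Gamma_0=\phi(\rho)$, and Theorem 1 applies. Otherwise some $m\in S$ is followed by $s+2$ unmeasured indices, and Theorem 2(b) applies with $k=m+s+2$.

Each sensor accounts for itself and at most $s+1$ following states. The set $\{1,s+3,2s+5,\dots\}\cap\{1,\dots,n\}$ attains the resulting bound. ∎

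It remains to compare the strategies. The *update rate* of a follower is $\limsup_{t\to\infty}t^{-1}\#\{\nu:t_\nu\le t\}$.

**Table I.** Order of the optimal worst-case update rate as $\varepsilon\to0$.

| Strategy | Rate |
|---|---|
| Fixed, $\kappa=1$ | $\varepsilon^{-n}$ |
| Relative or switched, $\kappa=1$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| Any of the three, $\kappa=\kappa^*$ | $\varepsilon^{-1}$ |

**Theorem 3.** Let $n\ge2$, $S=\{1\}$ and $s=0$, and let Assumptions 1–4 hold. Fix $T,\pi,\pi^*,G,\Delta$. The following statements hold for small $\varepsilon$, with positive constants independent of $\varepsilon$ and of the graph.

(a) Under the controller of Theorem 1, the update rate of every follower is at most a constant times the entry in Table I.

(b) Take zero nonlinearities, zero perturbations and the leader (23). Suppose that a follower achieves accuracy $\varepsilon$ for $t\ge T$, with an input obtained by (15) from any continuous signal $w$. Then its update rate is at least a constant times the entry in Table I. The lower bound of order $\varepsilon^{-1}$ holds for every piecewise constant input that achieves this accuracy.

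*Proof.* Since $w$ is continuous, an update replaces $u$ by $u\pm\Theta(u)$. Let $\chi(u)=\operatorname{sgn}(u)\log(1+|u|)$. For the relative and switched thresholds with $\kappa=1$, there are constants $\underline c,\bar c>0$ such that

$$\underline c\le|\chi(u\pm\Theta(u))-\chi(u)|\le\bar c\qquad\text{for all }u.\tag{25}$$

Indeed, on bounded sets both $\Theta$ and $\chi'$ lie between positive constants. As $|u|\to\infty$, the middle expression tends to $\log(1+\Delta)$ for outward steps and to $-\log(1-\Delta)$ for inward steps. This is the scale familiar from logarithmic quantizers [14].

(a) Here $J=1$ and $d_1=n$, and $H_1$ does not depend on $\varepsilon$. By (11) and (14),

$$h_1\asymp\tau\asymp\varepsilon,\qquad\Lambda_2\asymp\varepsilon^{-n},\qquad\kappa^*\asymp\varepsilon^{1-n}.$$

The first and third rows follow from (17). For the second row, $w$ is monotone on each sampling interval and $|w|\le\Lambda_2$. By (25), each sampling interval contains at most $1+2\log(1+\Lambda_2)/\underline c$ updates. Dividing by $\tau$ gives the bound.

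(b) Now $u=y^{(n)}$. Put $\bar u=2^n\varepsilon\sigma^{-n}\asymp\varepsilon^{1-n}$. Apply (3) and (24) with $q=n$ at $a$ and at $a+1$. For every large $a$, the input takes a value at least $\bar u$ and a value at most $-\bar u$ in the interval $((a-n)\sigma,(a+1)\sigma)$.

This interval therefore contains at least one update. It contains at least $2\bar u/\pi$ updates in the case of the first row. By (25), it contains at least $2\log(1+\bar u)/\bar c$ updates in the case of the second row. Summing over consecutive disjoint intervals of length $(n+1)\sigma\asymp\varepsilon$ proves the three bounds. ∎

## IV. Illustrative Example

Consider first the four second-order followers simulated in [1]. They satisfy $\dot x_1=x_2+g_1$ and $\dot x_2=u+g_2$, where

$$g_1=0.8x_1\big(e^{-1.4x_2^2}+\sin x_2\cos^2t\big),\qquad g_2=-0.5x_1^2\cos x_2+0.2x_2\cos x_1\cos^2t.$$

This plant is not literally of the form (1), since $g_1$ depends on $x_2$. For $s=0$, however, $\zeta=x$ and $t_0=0$. The proofs of Theorems 1 and 3(a) then use only well-posedness of the plant and the bound (8). That bound holds with $\Gamma(\rho,\delta)=1+1.6\rho+0.5\rho^2$.

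The leader $y_r=-0.5\sin4t\cos2t$ and the initial states in [1] allow $R=0.5$ and $L=2$. The graph gives $\theta=(2,1,2,3)$, so we may take $M=2+1/T$ and $\mu=\varepsilon/6$. With output sensors alone, accuracy $\varepsilon$ is reached by time $T$. The update rates for the three rows of Table I are $O(\varepsilon^{-2})$, $O(\varepsilon^{-1}\log(1/\varepsilon))$ and $O(\varepsilon^{-1})$.

The simulation in [1] found the most updates with the fixed threshold and the fewest with the relative one. Theorem 3 shows that, in the worst case, the fixed threshold loses in order, while the other two differ by at most a constant factor.

Next consider third-order followers with $f_1=f_2=0$ and $f_3=\lambda x_3^3$. With output sensors and merely bounded perturbations, Theorem 2(b) gives a positive limit on accuracy for all $\lambda,D>0$. The arbitrary accuracy asserted in [1] therefore needs further hypotheses if only outputs are measured. By Theorem 1, any one of the following changes restores it:

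- measuring $x_2$ or $x_3$ as well;
- requiring the perturbations to have bounded first derivatives;
- replacing the cubic by a $C^1$ function of order $o(x_3^2)$.

## V. Conclusion

For strict-feedback MASs whose perturbations have $s$ bounded derivatives, we characterized the sets of measured states that permit semiglobal tracking with arbitrary accuracy for all nonlinearities. For the other sets we found the critical growth exponents. For output feedback with merely bounded perturbations and subcritical growth, we determined the worst-case order of the update rate of each threshold strategy.

The design assumes known bounds, noise-free samples and continuous exchange of one scalar per follower, and its constants are conservative. We have not settled growth exactly at the critical exponents with a large coefficient, or the optimal update rates when there are several blocks.
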